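# Optimal Rates for Constrained Linear Inverse Problems with an Arbitrary Atomic Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an atomic norm on $\mathbb R^n$ under a bound on the Euclidean residual of linear measurements. Accelerated methods solve this problem at the rate $O(1/k^2)$, but their constants depend on a Euclidean structure on the signal space that is no part of the problem. We determine, up to one logarithm, what deterministic methods can guarantee for every atomic norm when the error is measured on the problem's own scale. After $k$ products with the measurement operator and its adjoint, the answer is $\min\{1/k,\ n/k^3\}$. In particular, there are norms for which no deterministic method improves on the Frank–Wolfe rate within $\sqrt{n/\log n}$ iterations, even with complete knowledge of the norm and unlimited computation. The $1/k$ barrier also holds for randomized methods, in dimension polynomial in $k$. The upper bound is attained by a level method with no step sizes to tune.

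**Keywords:** linear inverse problems, atomic norms, acceleration, oracle complexity, tree codes.

## 1. Introduction

In a Linear Inverse Problem (LIP), one estimates a signal from noisy linear measurements. When the signal is a short combination of known atoms, the standard estimator minimizes the gauge of their convex hull among all signals that fit the data (Chandrasekaran et al., 2012). Sparse vectors lead to the $\ell_1$ norm, sign vectors to the $\ell_\infty$ norm, and low-rank matrices to the nuclear norm. Much of the appeal of this framework is that it accepts any set of atoms. This article determines how many applications of the measurement operator that generality costs.

### 1.1 Problem setup

Given $x\in\mathbb R^m$, a linear map $\phi:\mathbb R^n\to\mathbb R^m$, a tolerance $\epsilon>0$ and a gauge $c$, we consider

$$
c^*=\min\big\{c(f):\ f\in\mathbb R^n,\ \|x-\phi f\|\le\epsilon\big\}. \tag{1}
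$$

A method knows $c$, $x$ and $\epsilon$, and learns about $\phi$ through *queries*. A query consists of one product $\phi f$ followed by one product $\phi^\top y$, at vectors of the method's choice. All other computation is free, including every projection or proximal map associated with $c$.

Problem (1) does not depend on the basis of the signal space. Neither does its natural scale,

$$
\rho=\max\{\|\phi f\|:\ c(f)\le c^*\}. \tag{2}
$$

**Main question.** The Frank–Wolfe method minimizes $\|x-\phi f\|^2$ over $\{c\le c^*\}$ to accuracy $O(\rho^2/k)$ with $k$ queries, whatever the gauge (Jaggi, 2013). Can this always be accelerated to $O(\rho^2/k^2)$? If not, what is the best rate valid for every gauge?

### 1.2 Existing methods

(i) *Accelerated methods.* Sheriff, Redel and Mohajerin Esfahani (2025) give a smooth reformulation of (1) for every gauge. It improves the $O(1/k)$ rate of Chambolle and Pock (2011) to $O(1/k^2)$. As with Nesterov's method, the constant contains $\|\phi\|^2R^2$, where $R$ is the Euclidean radius of $\{c\le c^*\}$. This can be as large as $n\rho^2$, even if the inner product is adapted to $c$. The guarantee then beats Frank–Wolfe only for $k>n$, when the whole operator could have been read. D'Aspremont, Guzmán and Jaggi (2018) obtain affine-invariant accelerated bounds, whose constants depend on the regularity of the norm.

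(ii) *Faster rates in special geometries.* Karmarkar, O'Carroll and Sidford (2025, 2026) charge slow steps to the Frobenius norm of the operator. They solve $\ell_2$–$\ell_1$ matrix games at the rate $\tilde O(k^{-3/2})$, matching the lower bound of Kornowski and Shamir (2025). Rates of order $k^{-3}$ on the $\ell_1$ ball are due to Ouyang (2026) for quadratics and, up to logarithms, to Martínez-Rubio et al. (2026) and Loginov et al. (2026) for Euclidean-smooth functions.

(iii) *Lower bounds.* For convex quadratics the classical bound is $\Omega(1/k^2)$ (Nemirovsky, 1992; Ouyang and Xu, 2021). Bounds of order $1/k$ are known in two other situations. Jaggi (2013) restricts access to the feasible set to linear minimization. Guzmán and Nemirovski (2015), who lose a logarithm, use non-quadratic functions on the cube. Neither argument applies to (1) with a fully known gauge.

### 1.3 Contribution

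**(a) Acceleration fails for some atomic norms.** We construct a norm on which every deterministic method has error $\Omega(\rho^2\min\{1/k,\ n/(k^3\log n)\})$ (Theorem 2.5). To our knowledge, this is the first lower bound above $1/k^2$ for least squares over a fully known convex set. The atoms are the branch sums of a Euclidean tree code. The construction borrows the ideas behind the tree codes of Schulman (1996) and the tree space of James (1974), and combines them with Nemirovsky's chain.

**(b) A matching algorithm.** A level method attains $O(\rho^2\min\{1/k,\ n/k^3\})$ for every gauge on instances of bounded condition number (Theorem 3.1). The exponent $3$ comes from Frobenius-norm accounting, as in (ii), and we do not claim that idea. Together with (a), this determines the minimax rate up to a factor $\log n$, and up to a constant when $n\ge k^2\log n$.

**(c) Randomization does not restore acceleration.** The $\Omega(1/k)$ bound holds for randomized methods in dimension polynomial in $k$ (Theorem 2.9).

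Section 2 states the lower bounds and the minimax rate. Section 3 presents the algorithm. The proofs are collected in Section 4.

**Notations.** We write $\|\cdot\|$ for the standard Euclidean norm and the corresponding operator norm, $\mathbb B$ for the Euclidean unit ball, and $\|\cdot\|_K$ for the gauge of $K$. The vector $\mathbf 1_j$ has its first $j$ entries equal to one and the others zero. The letter $C$ denotes an absolute constant that may change between statements.

## 2. Minimax rates over all atomic norms

**Assumption 2.1 (Cost function).** The cost $c$ is the gauge of a compact convex set $B_c\subset\mathbb R^n$ with the origin in its interior.

**Assumption 2.2 (Strict feasibility).** We have $\|x\|\ge2\epsilon>0$, and $\|x-\phi f\|<\epsilon$ for some $f$.

**Definition 2.3 (Accuracy and conditioning).** The *excess* of $f$ is $E(f)=\|x-\phi f\|^2-\epsilon^2$. We call $f$ a *$\delta$-solution* if $c(f)\le c^*$ and $E(f)\le\delta\rho^2$. For a solution $f^*$ of (1), put

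$$
a=\langle x-\phi f^*,\phi f^*\rangle,\qquad b=\frac a{\|\phi f^*\|},\qquad \kappa=\frac{\rho^2}a,
$$

$$
\operatorname{gap}(f)=E(f)+2a\Big(\frac{c(f)}{c^*}-1\Big).
$$

None of these quantities depends on the basis of $\mathbb R^n$. The number $b^2$ is the margin $\epsilon^2-e(f^*)$ that governs the smoothness constants of Sheriff et al. (2025). Its most favorable value is $\epsilon^2$.

**Lemma 2.4 (Comparison of accuracy measures).** Under Assumptions 2.1 and 2.2, the following hold.

1. The vector $\phi f^*$ is unique, $0<b\le\epsilon\le\|\phi f^*\|\le\rho$, and $\kappa\ge1$. Moreover, $\operatorname{gap}(f)\ge\|\phi(f-f^*)\|^2$ for every $f$.
2. If $f$ is a $\delta$-solution with $\delta\rho^2\le b^2/36$, then some positive multiple of $f$ is feasible for (1). The least such multiple has cost at most $(1+2\kappa\delta)c^*$.

### 2.1 Deterministic methods

**Theorem 2.5 (Lower bound).** Let $k\ge1$ and $n\ge2k+3$. There is a norm $c$ on $\mathbb R^n$ with the following property. Let $\epsilon\in(0,1]$, and let $x\in\mathbb R^{2k+3}$ have norm $1+\epsilon$. For every deterministic method making $k$ queries, there is an operator $\phi$ satisfying Assumption 2.2, with

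$$c^*=1,\qquad 1\le\rho^2\le2,\qquad a=b=\epsilon,$$

on which the output $\hat f$ satisfies

$$
\operatorname{gap}(\hat f)\ \ge\ \Delta:=\frac1C\min\Big\{\frac1k,\ \frac n{k^3\log n}\Big\}.
$$

Thus an output with $c(\hat f)\le c^*$ has excess at least $\Delta$, and a feasible output has cost at least $(1+\Delta/\epsilon)c^*$. The gap is also the suboptimality in the penalized problem $\min_f\|x-\phi f\|^2+2\epsilon\,c(f)$. The theorem therefore covers all three usual formulations of the LIP.

Let $\delta(n,k)$ be the infimum of those $\delta$ for which every cost on $\mathbb R^n$ admits a deterministic $k$-query method that returns a $\delta$-solution on all instances with $\kappa\le2$. Theorem 2.5 with $\epsilon=1$ and Theorem 3.1 below give the main result.

**Corollary 2.6 (Minimax rate).** For $k\ge1$ and $n\ge2k+3$,

$$
\frac1C\min\Big\{\frac1k,\ \frac n{k^3\log n}\Big\}\ \le\ \delta(n,k)\ \le\ C\min\Big\{\frac1k,\ \frac n{k^3}\Big\}.
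$$

Since $n$ queries reveal $\phi$, the worst-case number of queries for a small accuracy $\delta$ is

$$\min\big\{1/\delta,\ (n/\delta)^{1/3},\ n\big\},$$

up to a factor $O(\log^{1/3}n)$.

**Remark 2.7 (The constant in the accelerated rate).** Suppose that a deterministic guarantee $E\le A_n\rho^2/k^2$ holds for all costs on $\mathbb R^n$. Taking $k\approx\sqrt{n/\log n}$ shows that $A_n\ge\sqrt{n/\log n}/C$. Conversely, $\min\{1/k,n/k^3\}\le\sqrt n/k^2$. The best constant is therefore $\sqrt n$, up to a factor $O(\sqrt{\log n})$.

**Remark 2.8 (One norm for all horizons).** The norm in Theorem 2.5 depends on $k$. To remove this dependence, split the coordinates into $O(\log n)$ equal blocks, one for each dyadic horizon, and take the maximum of the corresponding norms. Operators that read a single block give the bound $\min\{1/k,\ n/(k^3\log^2n)\}/C$ for every $k\le n/(C\log n)$.

### 2.2 Randomized methods

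The operator in Theorem 2.5 is built in response to the queries, which is not possible against a randomized method. Moreover, a single product $\phi^\top y$ with a random $y$ carries information about all rows at once. We mask this information with Gaussian noise and a much wider tree.

**Theorem 2.9 (Randomized lower bound).** Let $k\ge1$ and $n\ge Ck^{14}$. There are a norm $c$ on $\mathbb R^n$ and data $x,\epsilon$ with the following property. For every randomized method making $k$ queries, there is an operator satisfying Assumption 2.2, with $\kappa\le30$ and $b^2\ge\epsilon^2/2$, such that

$$
\mathbb P\Big(\hat f\text{ is infeasible, or }\ c(\hat f)\ge\Big(1+\frac1{60(k+1)}\Big)c^*\Big)\ge\frac12 .
$$

By Lemma 2.4, this also rules out $\delta$-solutions with $\delta=o(1/k)$.

**Remark 2.10 (What is not settled).** We have not closed the logarithmic gap in Corollary 2.6. For randomized methods, we only locate the end of the $1/k$ regime between the orders $n^{1/14}$ and $n^{1/2}$. The hard norms come from a probabilistic construction, and we do not know whether they can be chosen efficiently computable.

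## 3. A subspace level method

The method maintains a subspace $Y\subset\mathbb R^m$ that contains $x$. Whenever $Y$ grows, it applies $\phi^\top$ to the new basis vector. If $P$ denotes the orthogonal projection onto $Y$, then $P\phi$ is known explicitly and

$$\|x-P\phi f\|=\|P(x-\phi f)\|\le\|x-\phi f\|.$$

Replacing $\phi$ by $P\phi$ thus gives a relaxation of (1), which tightens as $Y$ grows.

> **Algorithm 1 (Subspace level method)**
>
> **Input:** $x$, $\epsilon$, $c$, and a Euclidean norm $|\cdot|$ on $\mathbb R^n$.
>
> **Initialise:** $Y=\operatorname{span}\{x\}$ and the incumbent $f^\circ=0$.
>
> While $E:=E(f^\circ)>0$, run the following *phase*. Set $\ell=\min\{c(f):\|x-P\phi f\|\le\epsilon\}$ and repeat:
>
> 1. Form $L=\{f:\ c(f)\le\ell,\ \|x-P\phi f\|^2\le\epsilon^2+\tfrac23E\}$. If $L$ is empty, the phase ends in *failure*.
> 2. Let $g$ minimize $|\cdot|$ over $L$. Compute $\phi g$ and add it to $Y$. This is one *step*.
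> 3. Minimize $E(\cdot)$ over the convex hull of $f^\circ$ and the points $g$ of this phase. If the minimum is at most $\tfrac{11}{12}E$, the minimizer becomes $f^\circ$ and the phase ends in *success*.

The initialization and each step use one query. The subproblems are explicit convex programs. We count queries only, and make no claim about running time.

Let $R=\max\{|f|:c(f)\le c^*\}$. Let $S_k$ be the sum of the $k$ largest squared singular values of $\phi$, regarded as a map on $(\mathbb R^n,|\cdot|)$.

**Theorem 3.1 (Upper bound).** Let Assumptions 2.1 and 2.2 hold, and put $\Lambda=\log_2(9\kappa)$. After $k$ steps, the incumbent satisfies $c(f^\circ)\le c^*$ and

$$
E(f^\circ)\le C\min\Big\{\frac{\Lambda\rho^2}k,\ \frac{\Lambda^3R^2S_k}{k^3}\Big\}.
$$

Moreover, there is a Euclidean norm, depending only on $c$, for which $R^2S_k\le n\rho^2$ for all instances and all $k$.

**Remark 3.2 (Choosing the Euclidean norm).** For the standard norm, $S_k\le k\|\phi\|^2$, so the theorem contains the usual accelerated rate. The norm in the last assertion comes from a D-optimal design on the atoms. For the $\ell_1$, $\ell_\infty$ and nuclear norms, it is a multiple of the standard one.

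## 4. Technical proofs

We use four standard facts.

- **(F1)** If $G$ is a $d\times q$ standard Gaussian matrix and $t>0$, then $\mathbb P(\sigma_{\max}(G)>\sqrt d+\sqrt q+t)\le e^{-t^2/2}$. If $q\le d$, also $\mathbb P(\sigma_{\min}(G)<\sqrt d-\sqrt q-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (the Golden–Thompson inequality).
- **(F3)** A compact set spanning $\mathbb R^n$ carries a probability measure $\mu$ such that $M=\int hh^\top d\mu$ is invertible and $h^\top M^{-1}h\le n$ on the set (Kiefer and Wolfowitz, 1960).
- **(F4)** For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal A$ with $\mathbb Q(\mathcal A)\le p<1$, we have $\mathbb P(\mathcal A)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/p)$.

**Proof of Lemma 2.4.** The origin is infeasible, so $c^*>0$. No point of $c^*B_c$ has residual below $\epsilon$, since it could then be shrunk and remain feasible. Hence $r^*=x-\phi f^*$ has norm $\epsilon$, and $\phi f^*$ is the projection of $x$ onto $\phi(c^*B_c)$. This gives uniqueness, $a\ge0$, and $\langle r^*,\phi f\rangle\le a\,c(f)/c^*$ for every $f$. With $q=\phi(f-f^*)$,

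$$E(f)=\|q\|^2-2\langle r^*,q\rangle\ge\|q\|^2+2a\big(1-c(f)/c^*\big).$$

This is the bound on the gap. If $a=0$, it would give $E\ge0$ everywhere, contrary to strict feasibility. The other inequalities in part 1 follow from Cauchy–Schwarz and $\|x\|\ge2\epsilon$.

For part 2, put $E=E(f)$ and $v=\|\phi f^*\|$. Then $\|q\|\le\sqrt E\le b/6$, so $\|\phi f\|\le2v$ and

$$\langle x-\phi f,\phi f\rangle\ge a-\|q\|(v+\epsilon+\|q\|)\ge a/2 .$$

For $t=2E/a\le2\kappa\delta$, we obtain

$$E((1+t)f)\le E-ta+4t^2v^2=-E+16E^2/b^2\le0.\qquad\blacksquare$$

### 4.1 Tree codes and chains

Consider the complete $N$-ary tree of depth $J$. A *branch* is a path from the root to a leaf, with the root omitted.

**Lemma 4.1 (Euclidean tree code).** Let $N\ge8$, and suppose that $\theta:=4\sqrt{J\log N/d}\le1/6$. One can attach a vector of $\mathbb R^d$ to every non-root node so that the following hold.

1. The matrix whose columns are the vectors on the union of any two branches has all singular values in $[1-\theta,1+\theta]$.
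2. For $1\le q\le N$, the matrix formed by any $q$ siblings has norm at most $1+\theta+\frac52\sqrt{q\log(eN/q)/d}$.
3. If $N\ge d$, the sums of the vectors along the branches span $\mathbb R^d$.

**Proof.** Take independent $\mathcal N(0,I/d)$ vectors.

For part 1, apply (F1) with $t^2=6J\log N$ to each of the $N^{2J}$ pairs of branches. Each union has at most $2J$ nodes, and $\sqrt{2J}+t\le\theta\sqrt d$. The total failure probability is at most $2/N$.

For part 2, there are at most $N^J(eN/q)^q$ sets of $q$ siblings. Apply (F1) with $t^2=6J\log N+2q\log(eN/q)$ and sum over $q$. The failure probability is at most $1/N$.

Part 3 holds almost surely. Since $3/N<1$, a suitable choice exists. $\blacksquare$

For a branch $\lambda$, let $V_\lambda\in\mathbb R^{J\times d}$ have the vectors of $\lambda$ as its rows, in order of depth. The *atom* of $\lambda$ is their sum $h_\lambda=V_\lambda^\top\mathbf 1_J$.

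Suppose that $\lambda$ and $\lambda'$ share exactly $j$ nodes. The Gram matrix of their union is within $3\theta$ of the identity, so its submatrix $V_\lambda V_{\lambda'}^\top$ is within $3\theta$ of $\operatorname{diag}(\mathbf 1_j)$. Therefore

$$
\|V_\lambda h_{\lambda'}-\mathbf 1_j\|\le3\theta\sqrt J,\qquad\|h_{\lambda'}\|\le\tfrac76\sqrt J. \tag{3}
$$

Read along any branch, every atom thus looks like a step function with at most one jump. This is why differences along a branch are bounded on all atoms at once.

We write signals as $f=(s,z)\in\mathbb R\times\mathbb R^d$. For a symmetric convex body $K\subset\mathbb R^d$, we use the norm

$$c(s,z)=\max\{|s|,\|z\|_K\}. \tag{4}$$

Let $D$ be the $J\times J$ difference matrix, with $(D\xi)_1=\xi_1$ and $(D\xi)_t=\xi_t-\xi_{t-1}$ for $t\ge2$. It satisfies $\|D\|\le2$, $\|D\mathbf 1_j\|\le\sqrt2$ and $D\mathbf 1_J=e_1$. For a matrix $V$ with rows $v_1,\dots,v_J$, define the *chain*

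$$W_V(s,z)=DVz-se_1\in\mathbb R^J .$$

Its entries sum to $\langle v_J,z\rangle-s$, so

$$
\|W_V(s,z)\|\ge\frac{|s-\langle v_J,z\rangle|}{\sqrt J}. \tag{5}
$$

### 4.2 Proofs for deterministic methods

**Lemma 4.2 (Evading the queries).** Let $J\ge2$ and $d\ge2J$. There are a symmetric convex body $K\subset\mathbb R^d$ and a number $\Gamma$, with $1\le\Gamma^2\le C(1+J^2\log d/d)$, for which the following is possible. Vectors $z_1,\dots,z_J$ are presented one at a time, and a vector $\tilde v_t$ is chosen after seeing $z_t$. The matrix $\tilde V$ with rows $\tilde v_t$ satisfies:

1. $\langle\tilde v_t,z_i\rangle=0$ for all $i\le t$;
2. $\tilde Vz^*=\mathbf 1_J$ for some $z^*\in K$;
3. $\|W_{\tilde V}(s,z)\|\le\Gamma$ whenever $|s|\le1$ and $z\in K$.

**Proof.** Suppose first that $d<576J\log d$. Take $K=\sqrt J\,\mathbb B$, and choose the $\tilde v_t$ orthonormal subject to property 1, which is possible since $d\ge2J$. Then $z^*=\sum_t\tilde v_t$ and $\Gamma=3\sqrt J$ work, because $J<576J^2\log d/d$.

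Otherwise, apply Lemma 4.1 with $N=d$, and put

$$r=12\theta\sqrt J,\qquad K=\operatorname{conv}\{\pm h_\lambda\}+r\,\mathbb B .$$

We walk down the tree. At time $t$, let $P_t$ be the orthogonal projection onto $\operatorname{span}\{z_1,\dots,z_t\}$. We select a child of the current node, with vector $v_t$, and set

$$p_t=P_tv_t,\qquad\tilde v_t=v_t-p_t .$$

This ensures property 1. The child is selected to keep the corrections $p_t$ small in operator norm.

*Selecting the child.* Put

$$\omega=\frac{32J}d,\qquad Z_t=\frac1\omega\sum_{i\le t}p_ip_i^\top,\qquad\Psi_t=J+\operatorname{tr}(e^{Z_t}-I).$$

By Lemma 4.1, the $d$ children of a node satisfy $\sum_v vv^\top\preceq16I$. Since $P_t$ has rank at most $J$,

$$\sum_v\|P_tv\|^2\le16J,\qquad\sum_v\langle P_tv,e^{Z_{t-1}}P_tv\rangle\le16\operatorname{tr}(P_te^{Z_{t-1}})\le16\Psi_{t-1}.$$

At least half of the children therefore have $\|P_tv\|^2\le\omega$. Among these, one has $\langle P_tv,e^{Z_{t-1}}P_tv\rangle\le\omega\Psi_{t-1}/J$, and we select it.

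Since $e^{p_tp_t^\top/\omega}\preceq I+2p_tp_t^\top/\omega$, (F2) gives $\Psi_t\le(1+2/J)\Psi_{t-1}$. Hence $e^{\|Z_J\|}\le\Psi_J\le e^2J$. If $\lambda$ is the selected branch, then

$$\|V_\lambda-\tilde V\|^2=\omega\|Z_J\|\le\omega(2+\log J)\le\frac{64J\log d}d=4\theta^2 .$$

*Properties 2 and 3.* The singular values of $\tilde V$ lie in $[1-3\theta,1+3\theta]\subset[\frac12,\frac32]$. By (3), a branch $\lambda'$ sharing exactly $j$ nodes with $\lambda$ satisfies

$$
\|\tilde Vh_{\lambda'}-\mathbf 1_j\|\le3\theta\sqrt J+\tfrac73\theta\sqrt J\le r/2. \tag{6}
$$

Set $z^*=h_\lambda+\tilde V^\dagger(\mathbf 1_J-\tilde Vh_\lambda)$, where $\tilde V^\dagger$ is the pseudoinverse. Then $\tilde Vz^*=\mathbf 1_J$. By (6), the correction has norm at most $r$, so $z^*\in K$.

Next, (6) gives $\|D\tilde Vh_{\lambda'}\|\le\sqrt2+r$ for every atom. Also $\|D\tilde Vz\|\le3r$ on $r\mathbb B$. Thus property 3 holds with

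$$\Gamma=3+4r=3+192J\sqrt{\log d/d}.\qquad\blacksquare$$

**Proof of Theorem 2.5.** Let $J=k+1$ and $d=n-1$. Take $K$ and $\Gamma$ from Lemma 4.2, and $c$ from (4). Write $x=(1+\epsilon)u_0$. The operator will be

$$
\phi(s,z)=s\,u_0+\frac1\Gamma\sum_{t=1}^J\big(W_{\tilde V}(s,z)\big)_t\,u_t, \tag{7}
$$

with orthonormal $u_0,\dots,u_J$. Its ingredients are fixed as the queries arrive.

*Answering the queries.* When the method requests $\phi(s_t,z_t)$, choose $\tilde v_t$ by Lemma 4.2. Also choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to the earlier adjoint queries $y_1,\dots,y_{t-1}$. The dimension $2k+3$ leaves room for this.

For $j>t$, both $\tilde v_j$ and $\tilde v_{j-1}$ will be orthogonal to $z_t$. The terms with $j>t$ in (7) therefore vanish at $(s_t,z_t)$, and $\phi(s_t,z_t)$ is already determined. Likewise, $u_j$ will be orthogonal to $y_t$ for $j>t$, so $\phi^\top y_t$ is already determined.

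Finally, treat the output $\hat f=(\hat s,\hat z)$ as request number $J$. All answers agree with the resulting operator (7), so the method outputs $\hat f$ on it. Moreover, $\langle\tilde v_J,\hat z\rangle=0$.

*Parameters of the instance.* We have

$$\|x-\phi(s,z)\|^2=(1+\epsilon-s)^2+\Gamma^{-2}\|W_{\tilde V}(s,z)\|^2 .$$

Every feasible point has $s\ge1$. The point $f^*=(1,z^*)$ has cost one and satisfies $\phi f^*=u_0$. Hence $c^*=1$ and $a=b=\epsilon$. The point $(1+\epsilon)f^*$ has zero residual, which gives strict feasibility. Property 3 of Lemma 4.2 gives $1\le\rho^2\le2$.

*The gap.* Using $c(\hat f)\ge\hat s$ and (5),

$$
\begin{aligned}
\operatorname{gap}(\hat f)&\ge(1+\epsilon-\hat s)^2-\epsilon^2+\frac{\hat s^2}{\Gamma^2J}+2\epsilon(\hat s-1)\\
&=(1-\hat s)^2+\frac{\hat s^2}{\Gamma^2J}\ \ge\ \frac1{1+\Gamma^2J}.
\end{aligned}
$$

The bound on $\Gamma$ completes the proof. $\blacksquare$

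### 4.3 Proofs for randomized methods

Let $J=k+1$. For a sufficiently large absolute constant $C_1$, set

$$\sigma=\frac1{1000J},\qquad N=\lceil e^{C_1J^4}\rceil,\qquad m_0=\lceil4J\log N\rceil,$$

$$\tau=\frac\sigma{40J^{3/2}\sqrt{m_0}},\qquad q=\lceil4/\tau^2\rceil,\qquad d=\lceil C_1^3J^{14}\rceil .$$

Then $q=O(C_1J^{10})$ and $q\log(eN)=O(C_1^2J^{14})$. For large $C_1$, we have $N\ge d\ge q$, and Lemma 4.1 gives a tree with $\theta\le\sigma$ in which any $q$ siblings form a matrix of norm at most $2$. Consequently,

$$
\text{for each node and unit vector }z,\text{ fewer than }q\text{ children have }|\langle v,z\rangle|>\tau. \tag{8}
$$

Take $K=\operatorname{conv}\{\pm h_\lambda\}$ and $c$ as in (4). It suffices to treat $n=d+1$. Further coordinates can be included in the maximum (4) and ignored by $\phi$.

Choose a branch $\lambda$ uniformly at random, with vectors $v_1,\dots,v_J$, and write $W=W_{V_\lambda}$. Independently, choose standard Gaussian matrices $U\in\mathbb R^{m_0\times J}$, with columns $u_t$, and $G\in\mathbb R^{m_0\times d}$. In $\mathbb R\times\mathbb R^{m_0}$, define

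$$
x=(2,0),\qquad\epsilon=1,\qquad\phi(s,z)=\Big(s,\ \frac{UW(s,z)+\sigma Gz}{\sqrt{m_0}}\Big). \tag{9}
$$

**Lemma 4.3 (The last node stays hidden).** For every deterministic method making $k$ queries to (9), the output $(\hat s,\hat z)$ satisfies $|\langle v_J,\hat z\rangle|\le\tau\sqrt J\,\|\hat z\|$ with probability at least $0.7$.

**Proof.** *Normalizing the method.* Put $v_0=0$ and $w_t=v_t-v_{t-1}$. Once $u_1$ is disclosed, queries to $\phi$ are equivalent to queries to

$$A=\sum_{t=1}^Ju_tw_t^\top+\sigma G .$$

By Gram–Schmidt, we may assume that the forward queries $z_i$ are orthonormal, and likewise the adjoint queries $y_i$. We append a vector $z_J$ so that $\hat z\in\operatorname{span}\{z_1,\dots,z_J\}$.

We also give the method extra information. The $i$th node of $\lambda$ is disclosed just after $z_i$ is chosen, and $u_{i+1}$ is disclosed at the end of query $i$. Call $z_i$ *bad* if $|\langle v_t,z_i\rangle|>\tau$ for some $t\ge i$. It suffices to show that a bad vector occurs with probability at most $0.3$.

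Let $\Pi_i$ and $Q_i$ be the projections onto $\{z_1,\dots,z_i\}^\perp$ and $\{y_1,\dots,y_i\}^\perp$. The new information in query $i$ consists of $Q_{i-1}Az_i$ and $\Pi_iA^\top y_i$. Each measures $G$ in directions orthogonal to all earlier measurements. Given $(\lambda,U)$, the answers can therefore be generated as

$$
Q_{i-1}\Big(\sum_{t\le i}\langle w_t,z_i\rangle u_t+\Big[\sum_{t>i}\langle w_t,z_i\rangle u_t\Big]+\sigma\xi_i\Big), \tag{10}
$$

$$
\Pi_i\Big(\sum_{t=1}^J\langle u_t,y_i\rangle w_t+\sigma\zeta_i\Big), \tag{11}
$$

with independent standard Gaussian vectors $\xi_i$ and $\zeta_i$.

*Removing the forward leak.* Define the *ideal process* by deleting the square bracket from (10). By (F1), $\|U\|\le2\sqrt{m_0}$ with probability at least $0.9$. On this event, the bracket has norm at most $4\tau\sqrt{Jm_0}$ whenever $z_i$ is not bad.

Two Gaussians with covariance $\sigma^2I$ and means at distance $\beta$ have total variation distance at most $\beta/\sigma$. Given $(\lambda,U)$, we can thus couple the two processes until the first bad vector, with failure probability at most

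$$4J^{3/2}\tau\sqrt{m_0}/\sigma=0.1 .$$

It remains to bound by $0.1$ the probability of a bad vector in the ideal process.

*Bounding the adjoint leak.* In the ideal process, $u_t$ enters before its disclosure only through $\gamma_{it}=\langle u_t,y_i\rangle$ for $i<t$. These are measurements of a Gaussian vector in adaptively chosen orthonormal directions. We may therefore generate the process from independent standard normal variables $\gamma_{it}$ and standard Gaussian vectors $u_t'$, by setting

$$u_t=\sum_{i<t}\gamma_{it}y_i+Q_{t-1}u_t' .$$

The answer (11) then equals

$$\Pi_i\Big(\sum_{t\le i}\langle u_t,y_i\rangle w_t+X_i\Big),\qquad X_i=\sum_{t>i}\gamma_{it}w_t+\sigma\zeta_i .$$

The vectors $X_i$ do not depend on the queries. By induction, $z_i$ is a function of $(\gamma,u',\xi,X)$ and the first $i-1$ nodes of $\lambda$.

Let $\mathbb P$ be the law of $(\lambda,\gamma,u',\xi,X)$, and let $\mathbb Q$ be the law obtained by replacing each $X_i$ with $\sigma\zeta_i$. Since $\|w_t\|^2\le4$,

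$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{2\sigma^2}\sum_i\sum_{t>i}\|w_t\|^2\le\frac{2J^2}{\sigma^2}=2\cdot10^6J^4 .$$

Under $\mathbb Q$, the branch is independent of the other variables. Fix $t\ge i$, and condition on those variables and on the first $t-1$ nodes. Then $z_i$ is fixed, while the $t$th node is a uniformly random child. By (8) and a union bound, a bad vector has $\mathbb Q$-probability at most $J^2q/N$. For large $C_1$, this is at most $e^{-C_1J^4/2}$, and (F4) bounds the $\mathbb P$-probability by $0.1$. $\blacksquare$

**Proof of Theorem 2.9.** Call the operator (9) *regular* if the singular values of $U$ lie in $[\frac12\sqrt{m_0},2\sqrt{m_0}]$ and $\|Gh_{\lambda'}\|\le2\sqrt{m_0}\|h_{\lambda'}\|$ for all branches $\lambda'$. By (F1) and $m_0\ge4J\log N$, this has probability at least $0.9$. For a regular operator,

$$
\frac{\sigma\|Gz\|}{\sqrt{m_0}}\le\frac{\|z\|_K}{250\sqrt J}\qquad\text{for all }z. \tag{12}
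$$

*Parameters of a regular instance.* Let $f_0=(1,h_\lambda)$. By (3), $\|Wf_0\|\le6\theta\sqrt J$. With (12), the second block of $\phi f_0$ has squared norm at most $\nu:=1/(2500J)$. Hence $2f_0$ is strictly feasible. The point $(1+\nu)f_0$ is feasible too, because

$$(1-\nu)^2+(1+\nu)^2\nu\le1 .$$

All feasible points have $s\ge1$, so $1\le c^*\le1+\nu$.

Write $\phi f^*=(s^*,y^*)$. Then $s^*\in[1,1+\nu]$ and $\|y^*\|^2\le2\nu$. This gives $a\ge1-3\nu$ and $b^2\ge1/2$. By (3), $\|Wf\|\le1+\sqrt2+6\theta\sqrt J$ on $B_c$, so the second block of $\phi f$ has norm at most $5$ there. Thus $\rho^2\le27$ and $\kappa\le30$.

*The output.* Suppose that the operator is regular, the conclusion of Lemma 4.3 holds, and $\hat f$ is feasible. We may assume $c(\hat f)\le2$, since otherwise the claimed bound is immediate. Then $\|\hat z\|\le4\sqrt J$, and hence $|\langle v_J,\hat z\rangle|\le4\tau J\le\frac12$.

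As $\hat s\ge1$, (5) gives $\|W\hat f\|\ge1/(2\sqrt J)$. By (12), the second block of $\phi\hat f$ has norm at least

$$\frac1{4\sqrt J}-\frac1{125\sqrt J}\ge\frac1{5\sqrt J}.$$

Feasibility now forces $2(\hat s-1)\ge1-(2-\hat s)^2\ge1/(25J)$. Therefore

$$\frac{c(\hat f)}{c^*}\ge\frac{1+1/(50J)}{1+\nu}\ge1+\frac1{60J}.$$

For each value of the method's random seed, regularity and the conclusion of Lemma 4.3 hold together with probability at least $0.6$. Averaging over the seed yields a regular operator on which the event in the theorem has probability at least $1/2$. $\blacksquare$

### 4.4 Proofs for the level method

The relaxations tighten as $Y$ grows, so the levels $\ell$ are nondecreasing and at most $c^*$. By induction, $c(f^\circ)\le\ell$ and $\phi f^\circ\in Y$ throughout. Every phase takes at least one step, since its first set $L$ is nonempty.

**Lemma 4.4 (Length of a phase).** Consider a phase whose incumbent has excess $E$. If it performs a $T$th step, and $T\ge12\rho^2/E$ or $T^3\ge48R^2S_T/E$, then it ends in success at that step.

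**Proof.** Let $P_t$, $L_t$ and $g_t$ be the projection, set and point used in step $t$, and put $g_0=0$. The sets $L_t$ are convex and decreasing, and $g_t$ has least norm in $L_t$. Hence $|g_t|^2\ge|g_{t-1}|^2+|g_t-g_{t-1}|^2$, and

$$\sum_{t\le T}|g_t-g_{t-1}|^2\le R^2 .$$

Write $x-\phi g_t=p_t-w_t$, where $p_t=x-P_t\phi g_t$ and $w_t=(I-P_t)\phi g_t$. Since $\phi g_t$ is added to $Y$, the vectors $w_t$ are mutually orthogonal. They are also orthogonal to $r^\circ=x-\phi f^\circ$, and $\|w_t\|\le\rho$.

For $w_t\ne0$, put $u_t=w_t/\|w_t\|$. This vector is orthogonal to $\phi g_{t-1}$. If $\phi^a$ is the adjoint of $\phi$ for the norm $|\cdot|$, then

$$\|w_t\|=\langle u_t,\phi(g_t-g_{t-1})\rangle\le|\phi^au_t|\,|g_t-g_{t-1}| .$$

The $u_t$ are orthonormal, so $\sum_t|\phi^au_t|^2\le S_T$. Cauchy–Schwarz gives $\sum_{t\le T}\|w_t\|\le R\sqrt{S_T}$.

At least $T/2$ indices therefore have $\|w_t\|\le2R\sqrt{S_T}/T$. Let $\bar g,\bar p,\bar w$ be the averages over these indices. By orthogonality and convexity,

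$$\|\bar w\|^2\le\min\Big\{\frac{2\rho^2}T,\frac{8R^2S_T}{T^3}\Big\}\le\frac E6,\qquad\|\bar p\|^2\le\epsilon^2+\frac23E .$$

Because $\langle r^\circ,\bar w\rangle=0$, we have the identity

$$\|r^\circ+\bar p-\bar w\|^2=2\|r^\circ\|^2+2\|\bar p\|^2+2\|\bar w\|^2-\|\bar p-r^\circ+\bar w\|^2 .$$

The midpoint of $f^\circ$ and $\bar g$ has residual $\frac12(r^\circ+\bar p-\bar w)$. Its excess is thus at most $\frac E2+\frac E3+\frac E{12}=\frac{11}{12}E$. $\blacksquare$

**Lemma 4.5 (Number of phases).** At most $\Lambda=\log_2(9\kappa)$ phases have the same incumbent.

**Proof.** Suppose that $F\ge1$ consecutive phases fail, with incumbent $f^\circ$ of excess $E$. Let their levels be $\ell_1,\dots,\ell_F$, and let $\ell_{F+1}$ be the next level. With $P^{(j)}$ the projection at the end of the $j$th of these phases, define

$$\psi_j(\ell)=\min_{c(f)\le\ell}\|x-P^{(j)}\phi f\|^2-\epsilon^2 .$$

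This function is convex and nonincreasing, and

$$\psi_j(\ell_1)\le E,\qquad\psi_j(\ell_j)>\tfrac23E,\qquad\psi_j(\ell_{j+1})\le0 .$$

The levels therefore increase strictly. For $j\ge2$, convexity at $\ell_{j-1}<\ell_j<\ell_{j+1}$ gives

$$\ell_{j+1}-\ell_j>2(\ell_j-\ell_{j-1}).$$

To bound the first increment, take the minimizer that defines $\ell_2$ and multiply it by $\ell_1/\ell_2$. Its relaxed residual changes by at most $\beta=(\ell_2-\ell_1)\rho/c^*\le\rho$. Thus $\frac23E<2\epsilon\beta+\beta^2\le3\rho\beta$, and

$$\ell_2-\ell_1>\frac{2Ec^*}{9\rho^2}.$$

On the other hand, $\operatorname{gap}(f^\circ)\ge0$ gives

$$\ell_{F+1}-\ell_F\le c^*-c(f^\circ)\le\frac{Ec^*}{2a}.$$

Combining the last three displays gives $2^{F+1}<9\kappa$. The incumbent is used in at most one further phase, so it is used in at most $F+1\le\Lambda$ phases. If no phase fails, the claim follows from $\kappa\ge1$. $\blacksquare$

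**Proof of Theorem 3.1.** Let $E$ be the excess of the incumbent after $k$ steps. We may assume $E>0$. List the incumbents so far in reverse order, with excesses $E_0=E,E_1,E_2,\dots$. Then

$$(12/11)^jE\le E_j\le\|x\|^2-\epsilon^2\le3\rho^2 .$$

Since $R^2S_k\ge\rho^2$, the number

$$T_j=\min\big\{12\rho^2/E_j,\ (48R^2S_k/E_j)^{1/3}\big\}$$

is at least one. By Lemma 4.4, a phase with incumbent $j$ contains at most $\lceil T_j\rceil\le2T_j$ of the first $k$ steps. Lemma 4.5 and a geometric sum give

$$k\le2\Lambda\sum_jT_j\le C\Lambda\min\Big\{\frac{\rho^2}E,\ \Big(\frac{R^2S_k}E\Big)^{1/3}\Big\}.$$

This rearranges to the stated bound.

For the last assertion, apply (F3) to $B_c$ and put $|f|^2=f^\top M^{-1}f$. Then $R^2\le n(c^*)^2$, while

$$S_k\le\operatorname{tr}(\phi M\phi^\top)=\int\|\phi h\|^2\,d\mu(h)\le\frac{\rho^2}{(c^*)^2}.$$

Hence $R^2S_k\le n\rho^2$. $\blacksquare$

Algorithm 1 combines the level sets of Lemaréchal, Nemirovskii and Nesterov (1995) with root finding from below on the Pareto curve, as in van den Berg and Friedlander (2008).
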